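# Lifted Model Sampling with Unbounded Counting Parameters and Presburger Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model sampling (WFOMS) asks for a random model of a sentence over a finite domain, drawn in proportion to its weight. Wang, Pu, Wang and Kuželka solved it in time polynomial in the domain size for two-variable logic with counting quantifiers and cardinality constraints. In their algorithm and its successors, the parameter $k$ of a quantifier $\exists_{=k}$ appears in the exponent of the running time, so it must be a constant. We remove this restriction. For every fixed sentence we give an exact sampler that receives the counting parameters as input and runs in expected polynomial time. The result holds for the larger two-variable logic with Presburger quantifiers, which expresses majorities, percentages and comparisons of degrees. We also obtain a fully polynomial randomized approximation scheme for the weighted model count. The sampler does not use an exact model counter.

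## 1. Introduction

Weighted first-order model counting (WFOMC) computes the total weight of the models of a sentence over a domain of size $n$. Its sampling counterpart, WFOMS, draws one model with probability proportional to its weight. For a fixed sentence, an algorithm for either task is *lifted* if it runs in time polynomial in $n$. Lifted counting is possible for the two-variable fragment $\mathbf{FO}^2$ [1, 21] and for its extension $\mathbf C^2$ by counting quantifiers [12]. Wang, Pu, Wang and Kuželka [23] proved that $\mathbf C^2$ with cardinality constraints also admits lifted sampling.

That theorem treats two kinds of numbers differently. The bound in a cardinality constraint may be part of the input, but the parameter of a counting quantifier may not. Consider the sentence
$$
\begin{aligned}
&\forall x\forall y:\ (R(x,y)\Rightarrow R(y,x))\land(B(x,y)\Rightarrow B(y,x))\land\neg(R(x,y)\land B(x,y))\ \land\\
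&\forall x:\ \neg R(x,x)\land\neg B(x,x)\land(\exists_{=k_1}y:R(x,y))\land(\exists_{=k_2}y:B(x,y)).
\end{aligned}\tag{1}
$$
Its models are the partitions of the complete graph into three regular spanning subgraphs. The exponent in the bound of [23] grows with $k_1$ and $k_2$. So do the exponents of the recent sampler of Zou et al. [24] and of the counter of Sun et al. [19]. None of these bounds is polynomial for degrees such as $\log n$, $\sqrt n$ or $n/3$.

A related limitation is that $\mathbf C^2$ cannot compare two counts. Writing $\#y.\varphi$ for the number of $y$ satisfying $\varphi$, the rule that a person smokes exactly when most of their friends do is
$$
\forall x:\ sm(x)\Leftrightarrow\big(\#y.(fr(x,y)\land sm(y))-\#y.(fr(x,y)\land\neg sm(y))\ge1\big).\tag{2}
$$

Our main result removes both limitations. Let $\mathbf P^2$ be two-variable logic with Presburger quantifiers, as in (2). **For every fixed $\mathbf P^2$ sentence, WFOMS can be solved exactly in expected polynomial time, with the counting parameters, weights and cardinality constraints all given as input** (Theorems 1 and 2). In particular, for $\mathbf C^2$ the exponent does not depend on the counting parameters.

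One special case is the uniform generation of partitions of the complete graph into any fixed number of regular spanning subgraphs. For three or more subgraphs, we know of no earlier polynomial-time sampler that covers all degrees.

The proof has three components.

- We relax the problem by letting the two elements of a pair disagree about their 2-table. Relaxed structures can be sampled by dynamic programming.
- We restore agreement one element at a time. A random exchange between elements keeps the degrees nearly equal, so that each step is rarely rejected.
- We cancel the bias caused by rejections by running the same process backwards.

Sections 2 and 3 define the logic and the problem. Section 4 constructs the sampler, and Section 5 adds cardinality constraints and approximate counting. Sections 6 and 7 discuss complexity and related work, and Section 8 concludes. Three lemmas are proved in the appendices.

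## 2. Preliminaries

### 2.1 Two-Variable Logic with Presburger Quantifiers

Predicates are unary or binary, and equality is allowed. Formulas of $\mathbf P^2$ are built from atoms in the variables $x,y$ by Boolean connectives and *counting formulas*
$$
\sum_i\lambda_i\cdot\#y.\varphi_i\ \bowtie\ k,\qquad\qquad \sum_i\lambda_i\cdot\#x.\varphi_i\ \bowtie\ k .
$$
Here the $\varphi_i$ are formulas, the $\lambda_i$ are fixed integers, and $\bowtie$ is $\le$, $\ge$ or congruence modulo a fixed positive integer. The right-hand side $k$ is an integer or a *parameter symbol*. Counting formulas may be nested arbitrarily. The quantifiers $\forall,\exists,\exists_{\le k},\exists_{\ge k},\exists_{=k}$ are definable, so $\mathbf P^2$ contains $\mathbf C^2$.

### 2.2 Types and Tables

A *1-type* fixes the truth values of all atoms $P(x)$ and $R(x,x)$. A *2-table* fixes those of all atoms $R(x,y)$ and $R(y,x)$. A structure is determined by the 1-types of its elements and the 2-tables of its pairs of distinct elements. An ordered pair of distinct elements is an *arc*.

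### 2.3 Notations

The domain is $[n]$, and we assume $n\ge2$. Logarithms are natural, $0^0=1$, and $0/0=0$. The letter $C$ denotes positive constants that depend only on the fixed sentence and may change from line to line. Any further dependence is shown by a subscript.

## 3. Weighted First-Order Model Sampling with Parameters

Let $w,\bar w$ map predicates to nonnegative rationals. If $|P|$ is the number of true ground atoms of $P$ in a structure $\omega$, the weight of $\omega$ is
$$W(\omega)=\prod_P w(P)^{|P|}\,\bar w(P)^{n^{\mathrm{arity}(P)}-|P|}.$$

**Definition 1 (WFOMS with parameters).** Fix a sentence $\Gamma$. The input consists of $n$ in unary, integer values for the parameter symbols, and $(w,\bar w)$. Let $\mathsf{WFOMC}$ be the total weight of the models of $\Gamma$ over $[n]$. The task is to report that $\mathsf{WFOMC}=0$ if this is so, and otherwise to output each model $\omega$ with probability exactly $W(\omega)/\mathsf{WFOMC}$.

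We call $\Gamma$ *sampling liftable with parameters* if an algorithm using fair random bits solves this problem in expected time polynomial in the input length. A draw from an explicitly listed rational distribution takes expected polynomial time, and we use such draws freely.

## 4. $\mathbf P^2$ is Sampling Liftable

**Theorem 1.** *Every $\mathbf P^2$ sentence is sampling liftable with parameters.*

### 4.1 A Working Example

We first describe the method informally for sentence (1). Let each vertex color its $n-1$ outgoing arcs at random, using red $k_1$ times, blue $k_2$ times and white otherwise. All degrees are then correct, but opposite arcs usually disagree.

We now *close* the vertices one at a time. To close $v$, every vertex that is still open rearranges the colors on its arcs to open vertices, so that all pairs containing $v$ agree. We estimate the chance that the remaining pairs can agree from the color frequencies alone. When $t$ vertices are open and their remaining degrees are nearly equal, one step changes the accuracy of this estimate by a factor $1\pm O(1/t)$. The product of these factors is polynomial in $n$.

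Three things need proof: the degrees stay nearly equal, the last few vertices can be closed, and the output distribution can be corrected exactly. They are treated in Sections 4.4, 4.5 and 4.6.

### 4.2 Normal Form

Regard each counting subformula of $\Gamma$ as a property of one element, the value of the variable that is not counted. A *cell* consists of a 1-type and a *claim* for each counting subformula. For an inequality the claim is a truth value. For a congruence it is a residue of the left-hand side. The sentence $\Gamma$ is a Boolean combination of counting formulas without free variables, and we keep only the cells whose claims make $\Gamma$ true.

A *color from $a$ to $b$* is a triple $c=(a,\pi,b)$, where $a,b$ are cells and $\pi$ is a 2-table. Its *reverse* $\bar c$ goes from $b$ to $a$ and has the transposed table. Let $q$ be the number of colors, which also bounds the number of cells.

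A *coloring* $\sigma$ assigns a cell to each element, and to each arc $(u,w)$ a color from the cell of $u$ to the cell of $w$. The *row* of $u$ is $\sigma(u,\cdot)$. The vector $d(u)$ counts the occurrences of each color in this row. A pair $\{u,w\}$ is *consistent* if $\sigma(w,u)=\overline{\sigma(u,w)}$.

**Lemma 1.** *Each cell has a system of linear inequalities and congruences with the following properties. The integer coefficients and the moduli depend only on $\Gamma$, and the right-hand sides are computable from the parameters in polynomial time. Call a coloring* admissible *if every $d(u)$ satisfies the system of the cell of $u$. Then forgetting the claims is a bijection from the admissible colorings with all pairs consistent to the models of $\Gamma$.*

*Proof.* Consider a counting subformula at an element $u$. Evaluate each of its formulas $\varphi_i$ at $u$ and a counted element $w$, using the claims for the outermost counting subformulas of $\varphi_i$. The result depends only on the cell of $u$ if $w=u$, and only on $\sigma(u,w)$ otherwise. The resulting left-hand side is therefore an affine function of $d(u)$, with coefficients determined by the cell. Agreement with the claim at $u$ is one inequality or one congruence. By induction on nesting depth, all these conditions hold at all elements exactly when all claims are true. Every structure has exactly one assignment of true claims. ∎

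By truncating or reducing the right-hand sides, we may assume that they are $O(n)$.

### 4.3 A More General Sampling Problem

We use two integer constants $4\le t_0\le M$ depending only on $\Gamma$. The constants in Lemmas 3–5 depend on neither of them. We choose $t_0$ in Lemma 6 and then $M$ in Lemma 7.

Rare cells and rare colors require separate treatment, so we set aside a bounded number of elements.

**Definition 2 (Frame).** A *frame* $\mathfrak F$ consists of an assignment of cells to elements, a set of at most $2qM$ *kings*, and two vectors $\hat T,T$ of integers in $[0,n^2]$ indexed by colors. The other elements are *commoners*. We write $V$ for the set of commoners, $V_a$ for those in cell $a$, and $n_a=|V_a|$. We require that

- each $n_a$ and each $T_c$ is either $0$ or at least $M$;
- $T_c=T_{\bar c}$, and $T_c$ is even when $c=\bar c$.

Fix a frame. For a set $U\subseteq V$ of *open* elements, let $\Omega_U$ be the set of admissible colorings with the given cells such that

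- each color $c$ occurs on $\hat T_c$ arcs in total, and on $T_c$ arcs inside $V$;
- every pair not contained in $U$ is consistent.

We discard frames with $\Omega_V=\emptyset$. The members of $\Omega_\emptyset$ are models, and we say that they *fit* the frame. The cells and $\hat T$ determine all predicate cardinalities, and hence a weight $W(\mathfrak F)$ shared by these models.

In the statistics below we ignore cells without commoners and the colors involving them. Let $L$ contain the first $t_0$ commoners of each remaining cell. For $L\subseteq U\subseteq V$, put $U_a=U\cap V_a$. For $\sigma\in\Omega_U$, a color $c$ from $a$ to $b$, and $u\in U_a$, define
$$
x_{uc}=|\{w\in U\setminus\{u\}:\sigma(u,w)=c\}|,\qquad S_c=\sum_{u\in U_a}x_{uc},\qquad Q_c=\sum_{u\in U_a}\Big(x_{uc}-\frac{S_c}{|U_a|}\Big)^2 .
$$
Let $N_c$ be the number of arcs from $U_a$ to $U_b$, and set
$$
\Phi_U(\sigma)=\sum_c\frac{Q_c}{S_c},\qquad g_U(\sigma)=\prod_c\Big(\frac{S_c}{N_c}\Big)^{S_c/2},\qquad Z_U=\sum_{\sigma\in\Omega_U}g_U(\sigma).
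$$
Thus $\Phi_U$ measures how unequal the open degrees are, and $g_U$ is the estimate mentioned in Section 4.1. Since pairs not contained in $U$ are consistent, $S_c=S_{\bar c}$, and $S_c$ is even when $c=\bar c$. In particular, $g_U$ is rational.

**Lemma 2.**

1. *The number $\mathrm{mult}(\omega)$ of frames that a model $\omega$ fits lies in $[1,n^C]$ and is computable in polynomial time.*
2. *The number $Z_*=\sum_{\mathfrak F}W(\mathfrak F)Z_V(\mathfrak F)$ is computable in polynomial time. If $Z_*>0$, a pair $(\mathfrak F,\sigma)$ with $\sigma\in\Omega_V$ can be drawn with probability $W(\mathfrak F)g_V(\sigma)/Z_*$ in expected polynomial time.*

*Proof.* (1) Start with no kings. If some cell has $0<n_a<M$, make its commoners kings. If some color has $0<T_c<M$, make the first endpoints of these $T_c$ arcs kings. Repeat while possible. Each step adds fewer than $M$ kings and permanently removes a cell or a color from the commoners. So the process ends in a frame. A frame that $\omega$ fits is determined by its kings, and all candidate sets of kings can be enumerated.

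(2) Up to renaming elements there are polynomially many frames, with multinomial multiplicities. On each frame $g_V$ is constant. Enumerate the boundedly many consistent colorings of the pairs of kings. It remains to choose the rows of the commoners, which also determine the arcs from kings to commoners.

Summarize a row by its colors toward the kings and its color counts toward the commoners. There are polynomially many summaries. Each is realized by a product of multinomial coefficients, and each determines whether the row satisfies its system. Process the commoners in order, storing the running color totals and the degree vectors of the kings. This dynamic program has polynomially many states. It counts $\Omega_V$, and tracing it back at random samples from $\Omega_V$ uniformly. ∎

### 4.4 Exchanges

Let $u\ne v$ be commoners in the same cell. Each $w\notin\{u,v\}$ is a *slot* with *entries* $(\sigma(u,w),\sigma(v,w))$. To *flip* this slot is to swap $\sigma(u,w)$ with $\sigma(v,w)$, and $\sigma(w,u)$ with $\sigma(w,v)$. One extra slot has entries $(\sigma(u,v),\sigma(v,u))$. The extra slot is always *frozen*, meaning that it cannot be flipped. Other slots are frozen only when we say so.

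The *exchange* of $u$ and $v$ flips a uniformly random set of unfrozen slots, conditioned on the result being admissible. It selects a uniform admissible member of an orbit of the flips, so its transition matrix is symmetric. It preserves $\hat T$, $T$ and the degree vectors of all other elements. A dynamic program over the slots that tracks $d(u)$ implements it.

For the analysis only, give each slot one of at most $2q^4+1$ labels. Divide the slots with unequal entries into *groups* by label, by frozen status, and by unordered pair of entries. Let group $i$ have $m_i$ slots and entries $c_i,c_i'$. After the exchange, let $z_i$ be the number of its slots in which $u$ has $c_i$, minus the number in which $u$ has $c_i'$. Given $z=(z_i)$, the slots in which $u$ has $c_i$ form independent uniform subsets, of the prescribed sizes, of the unfrozen groups.

**Lemma 3.** *If at most $F$ slots are frozen, then $\mathbb E z_i^4\le C_Fm_i^2$ for every group, from every admissible starting coloring.*

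*Proof.* For a frozen group, $|z_i|\le m_i\le F$ and the claim is immediate. For the others, we show that every feasible $z$ can be approximately halved.

The vector $\bar d=(d(u)+d(v))/2$ is unchanged by flips. The two degree vectors are $\bar d\pm Dz/2$, where column $i$ of $D$ is the difference of the unit vectors of $c_i$ and $c_i'$. Write the inequalities of the cell as $Ad\le\mathbf b$. Both elements satisfy them exactly when
$$A\bar d+\tfrac12|ADz|\le\mathbf b\tag{3}$$
entrywise. So $z$ is feasible exactly when (3) and the congruences hold, the frozen coordinates have their initial values, $|z_i|\le m_i$, and $z_i\equiv m_i\pmod 2$. The probability of a feasible $z$ is proportional to the product of $B_i(z_i)=\binom{m_i}{(m_i+z_i)/2}$ over the unfrozen groups.

Let $H$ be $AD$ stacked on the identity matrix. For a feasible $z$, consider the cone of vectors $y$ such that each entry of $Hy$ is zero or has the sign of the corresponding entry of $Hz$. These rational polyhedral cones come from a finite list that depends only on $\Gamma$. For each cone, fix a finite set of integer generators divisible by twice the product of all moduli. By Carathéodory's theorem, $z=\sum_j\lambda_jy_j$ with $\lambda_j\ge0$ and boundedly many generators $y_j$. Put
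$$z'=z-\sum_j\lfloor\lambda_j/2\rfloor\,y_j,$$
where this sum includes only the generators that vanish on all frozen coordinates.

The representation of $z$ has no cancellation, so each omitted generator has $\lambda_j\le F$. Hence $\|z'-z/2\|_\infty\le\kappa$ for some $\kappa=C_F$. Every entry of $Hz'$ lies between $0$ and the corresponding entry of $Hz$. Parities, congruences and frozen coordinates are unchanged. Therefore $z'$ is feasible, and $|z_i'|\le|z_i|$ for all $i$.

For $0\le s\le m_i-2$ of the same parity as $m_i$,
$$\frac{B_i(s+2)}{B_i(s)}=\frac{m_i-s}{m_i+s+2}\le\exp\Big(-\frac{(s+2)^2-s^2}{4m_i}\Big).$$
Telescoping and using $z_i'^2\le z_i^2/2+2\kappa^2$, we obtain, for each unfrozen group $i$,
$$\Pr[z]\,e^{z_i^2/(8m_i)}\le e^{\kappa^2/2}\Pr[z'].$$
The map $z\mapsto z'$ is at most $C_F$-to-one. Summing over $z$ gives $\mathbb Ee^{z_i^2/(8m_i)}\le C_F$, which implies the claim. ∎

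Fix a color $c$ and a set $U$ containing $u,v$. Give one label to the slots in $U$ and the extra slot, and another to the rest. Then $x_{uc}-x_{vc}$ is a signed sum of boundedly many $z_i$, whose groups have total size at most $x_{uc}+x_{vc}$. The latter sum is unchanged by the exchange. So, after the exchange,
$$\mathbb E(x_{uc}-x_{vc})^{2j}\le C_F(x_{uc}+x_{vc})^j\qquad(j=1,2).\tag{4}$$

Let $\mathsf{Mix}_U$ repeat the following $n^2$ times: choose a uniform cell $a$ that has commoners, choose a uniform pair in $U_a$, and exchange it. This procedure is symmetric. It preserves $\Omega_U$ and every $S_c$, hence also $g_U$. Moreover, $\mathsf{Mix}_V$ preserves $\Omega_\emptyset$. We do not need it to converge to any distribution, only to equalize degrees.

**Lemma 4.** *From every starting point in $\Omega_U$, the output of $\mathsf{Mix}_U$ satisfies $\mathbb E\Phi_U^2\le C$.*

*Proof.* Fix a color $c$ from cell $a$, drop the subscript $c$, and put $t=|U_a|$. Exchanges in other cells do not change $Q$. Exchanging $u,v\in U_a$ replaces $Q$ by $Q'=Q-\Delta+\Delta'$, where $\Delta$ and $\Delta'$ are the values of $(x_u-x_v)^2/2$ before and after.

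We have $0\le\Delta\le Q$ and $\mathbb E\Delta=Q/(t-1)$. Also $x_u+x_v\le S$ and $\mathbb E(x_u+x_v)=2S/t$. Thus (4) gives $\mathbb E\Delta'\le CS/t$ and $\mathbb E\Delta'^2\le CS^2/t$. From $Q'^2\le Q(Q-\Delta)+2Q\Delta'+\Delta'^2$ we get
$$\mathbb EQ'^2\le\Big(1-\frac1t\Big)Q^2+\frac{CQS+CS^2}t\le\Big(1-\frac1{2t}\Big)Q^2+\frac{CS^2}t .$$
Cell $a$ is chosen with probability at least $1/q$, and initially $Q/S\le n$. After $n^2$ steps, $\mathbb E(Q/S)^2\le C+n^2e^{-n/(2q)}\le C$. There are at most $q$ colors. ∎

### 4.5 Domain Recursion

We close the elements of $V\setminus L$ in increasing order. Consider one step, from $U$ to $U'=U\setminus\{v\}$, where $v\in U_a$ and $t=|U_a|\ge5$. Each value of $t$ occurs in at most $q$ steps.

The *fiber* $X$ of $\sigma\in\Omega_U$ is the set of colorings that agree with $\sigma$ on the cells and on all arcs not inside $U$, and that have the same counts $x_{uc}$. The fibers partition $\Omega_U$. Put $X'=X\cap\Omega_{U'}$. The function $g_U$ is constant on $X$, and $g_{U'}$ is constant on $X'$. Define
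$$\rho(\sigma)=\frac{g_{U'}\,|X'|}{g_U\,|X|},$$
with $\rho=0$ if $X'$ is empty.

In a uniform member of $X$, the rows are arranged independently and uniformly within each $U_b$. Given the row $\tau$ of $v$, the probability of belonging to $X'$ is therefore
$$\prod_{w\in U'}\frac{x_{w,\overline{\tau(w)}}}{|U_a\setminus\{w\}|}.\tag{5}$$
A dynamic program that tracks the color counts of $\tau$ sums (5) over all $\tau$, and so computes $\rho$ in polynomial time. It also draws $\tau$ in proportion to (5). Arranging the remaining entries of the other rows uniformly then gives a uniform member of $X'$.

For colors $c$ from $a$, put
$$r_c=x_{vc},\qquad\delta_c=r_c-\frac{S_c}t,\qquad\phi=\sum_{c\text{ from }a}\frac{\delta_c^2}{S_c}.$$
The average of $\phi$ over the possible choices of $v\in U_a$ is at most $\Phi_U/t$. The next lemma, proved in Appendix A, says that $\rho$ is close to $1$ when the degrees are nearly equal.

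**Lemma 5.**

1. *For $\sigma\in\Omega_U$, we have $1-\rho\le C(1+\Phi_U)(\phi+1/t)$.*
2. *For $\sigma\in\Omega_{U'}$, we have $\log\rho\le C(1+\Phi_{U'})(\phi+1/t)+C(1+\Phi_{U'})^2\,t^{-2}\log n$.*

**Lemma 6.** *If $t_0$ is a sufficiently large constant, then $Z_L\ge n^{-C}Z_V$ in every frame.*

*Proof.* Suppose $Z_U>0$, and draw $\sigma$ with probability $g_U(\sigma)/Z_U$. Then $Z_{U'}/Z_U=\mathbb E\rho$. This distribution is invariant under $\mathsf{Mix}_U$, so $\mathbb E\Phi_U^2\le C$ by Lemma 4. It is also invariant under permutations of $U_a$, so we may average over $v$ in Lemma 5(1). This gives
$$\frac{Z_{U'}}{Z_U}\ge1-\frac Ct\,\mathbb E(1+\Phi_U)^2\ge1-\frac{C_1}t,$$
where $C_1$ depends on neither $t_0$ nor $M$. Choose $t_0\ge2C_1$. Each ratio is then at least $e^{-2C_1/t}$, and their product is at least $n^{-2qC_1}$. ∎

The last elements are handled by a switching argument, given in Appendix B. This is where we use the absence of rare cells and colors among the commoners.

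**Lemma 7.** *If $M$ is a sufficiently large constant, then $|\Omega_L|\le n^C|\Omega_\emptyset|$ in every frame.*

Since $g_L\le1$, Lemmas 2, 6 and 7 give
$$Z_*\le n^C\sum_{\mathfrak F}W(\mathfrak F)\,|\Omega_\emptyset(\mathfrak F)|\le n^C\,\mathsf{WFOMC}.\tag{6}$$

### 4.6 Sampling Algorithm

Let $\gamma=t_0^{-q^2t_0^2}$. Since $|L|\le qt_0$ and $N_c\le t_0^2$ for $U=L$, we have $g_L\ge\gamma$. Within a frame we define two procedures, each of which may fail.

**$\mathsf{Forward}(\sigma)$, for $\sigma\in\Omega_V$:**

1. For each step $U\to U'$ in order, continue with probability $\min(1,\rho)$ and fail otherwise. Replace the coloring by a uniform member of $X'$, and apply $\mathsf{Mix}_{U'}$.
2. Fail unless the coloring lies in $\Omega_\emptyset$. Continue with probability $\gamma/g_L$ and fail otherwise.
3. Apply a uniform cell-preserving permutation of $V$, then $\mathsf{Mix}_V$. Return the result.

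**$\mathsf{Backward}(\omega)$, for $\omega\in\Omega_\emptyset$:**

1. Apply $\mathsf{Mix}_V$, then a uniform cell-preserving permutation of $V$. Regard the result as a member of $\Omega_L$.
2. For each step $U\to U'$ in reverse order, apply $\mathsf{Mix}_{U'}$. Continue with probability $\min(1,1/\rho)$ and fail otherwise. Replace the coloring by a uniform member of its fiber $X$.

Let $h(\omega)$ be the probability that $\mathsf{Backward}(\omega)$ does not fail. It depends on the frame.

For a fiber with $X'\ne\emptyset$,
$$g_U\,\frac{\min(1,\rho)}{|X'|}=g_{U'}\,\frac{\min(1,1/\rho)}{|X|}.$$
Step 2 of $\mathsf{Forward}$ similarly balances the weight $g_L$ on $\Omega_L$ against the constant weight $\gamma$ on $\Omega_\emptyset$. All other operations are symmetric and preserve the current weight. Multiplying along a path and summing over paths gives
$$g_V(\sigma)\Pr[\mathsf{Forward}(\sigma)=\omega]=\gamma\Pr[\mathsf{Backward}(\omega)\text{ ends at }\sigma].$$
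Therefore
$$\sum_{\sigma\in\Omega_V}g_V(\sigma)\Pr[\mathsf{Forward}(\sigma)=\omega]=\gamma\,h(\omega).\tag{7}$$

To cancel the bias $h(\omega)$, we need a lower bound that holds for every model. It uses the following variance calculation, proved in Appendix C.

**Lemma 8.** *Let $\omega\in\Omega_\emptyset$ and $L\subseteq U\subseteq V$. If $\omega^*$ is obtained from $\omega$ by a uniform cell-preserving permutation of $V$, then $\mathbb E\Phi_U(\omega^*)\le C(1+\Phi_V(\omega))$.*

**Lemma 9.** *There is an integer $C_2$ such that $h(\omega)\ge n^{-C_2}$ for every frame and every $\omega\in\Omega_\emptyset$.*

*Proof.* Run $\mathsf{Backward}$ with failures ignored. By Jensen's inequality,
$$h(\omega)=\mathbb E\prod_{\text{steps}}\min(1,1/\rho)\ge\exp\Big(-\sum_{\text{steps}}\mathbb E\max(0,\log\rho)\Big).$$
Let $\omega^*$ be the coloring after Step 1, and consider the step $U\to U'$. Every operation between $\omega^*$ and the test at this step either exchanges two elements of $U'$ or rearranges rows inside $U'$. These operations preserve the numbers $r_c$ and $S_c$ for $U$. Hence $\phi$ has the same value at the test as in $\omega^*$. Permutation invariance and Lemmas 8 and 4 give
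$$\mathbb E\phi\le\mathbb E\Phi_U(\omega^*)/t\le C/t.$$

The test immediately follows $\mathsf{Mix}_{U'}$. By Lemma 4, the expectation of $\Phi_{U'}^2$ at the test is at most $C$, even conditionally on $\omega^*$. Lemma 5(2) now gives $\mathbb E\max(0,\log\rho)\le C/t+Ct^{-2}\log n$. The sum over all steps is at most $C\log n$. ∎

The procedure $\mathsf{Backward}$ is a product of polynomially many explicit rational matrices, each of dimension at most $q^{n^2}$. So $h(\omega)$ can be computed exactly in time $2^{\mathrm{poly}(n)}$. Choose a polynomial $p=p(n)$ with positive integer values, and put $B=p\,n^{C_2}$. Take $p$ large enough that the exact computation and the final draw in Step 3(b) below take expected time at most $2^p$.

**Algorithm 1.** If $Z_*=0$, report that $\mathsf{WFOMC}=0$. Otherwise repeat the following round until it produces an output. A failure or an unpassed test ends the round.

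1. Draw $(\mathfrak F,\sigma)$ as in Lemma 2.
2. Run $\mathsf{Forward}(\sigma)$ to obtain $\omega$.
3. Perform one of the following tests, chosen by a fair coin.
   - (a) Run $\mathsf{Backward}(\omega)$ independently until it succeeds or has been run $B$ times. If $G$ runs were made, pass with probability $G/B$.
   - (b) With probability $1-2^{-p}$, do not pass. Otherwise compute $h=h(\omega)$ exactly, and pass with probability $2^p(1-h)^B/(Bh)$.
4. Output $\omega$ with probability $1/\mathrm{mult}(\omega)$.

*Proof of Theorem 1.* By (6) and Lemma 2(1), $Z_*=0$ exactly when $\mathsf{WFOMC}=0$. Assume both are positive.

Lemma 9 gives $Bh\ge p\ge1$ and $(1-h)^B\le2^{-p}$, so the number in Step 3(b) is a probability. Since $\mathbb EG=(1-(1-h)^B)/h$, Step 3 is passed with probability
$$\frac{1-(1-h)^B}{2Bh}+\frac{(1-h)^B}{2Bh}=\frac1{2Bh}.$$
By (7), one round outputs a given model $\omega$ with probability
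$$\sum_{\mathfrak F:\ \omega\text{ fits }\mathfrak F}\frac{W(\omega)\,\gamma\,h(\omega)}{Z_*}\cdot\frac1{2Bh(\omega)}\cdot\frac1{\mathrm{mult}(\omega)}=\frac{\gamma\,W(\omega)}{2BZ_*}.\tag{8}$$
This is proportional to $W(\omega)$, so the output distribution is exact.

By (6) and (8), a round succeeds with probability at least $n^{-C}$. A round takes expected polynomial time, because the exponential computation occurs with probability at most $2^{-p}$. The rounds are independent and identically distributed, so Wald's identity gives expected polynomial total time. ∎

## 5. Sampling Liftability with Cardinality Constraints

A *cardinality constraint* is a Boolean combination of comparisons between predicate cardinalities $|P|$ and integers given in the input. We can allow more general global conditions.

**Theorem 2.** *Fix a $\mathbf P^2$ sentence. Let the weight of a model be any nonnegative rational that is computable in polynomial time from the input and the predicate cardinalities. With the counting parameters given as input:*

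1. *models can be sampled exactly in proportion to their weights in expected polynomial time;*
2. *whether the total weight is positive can be decided in deterministic polynomial time;*
3. *the total weight has a fully polynomial randomized approximation scheme.*

*In particular, these statements hold for symmetric weights together with cardinality constraints.*

*Proof.* Section 4 uses only that the weight is nonnegative and computable from the frame in polynomial time. This proves (1). For (2), test whether $Z_*>0$.

For (3), equation (8) shows that the total weight is $2BZ_*/\gamma$ times the success probability of a round. When $Z_*>0$, that probability is at least $n^{-C}$. By Chebyshev's inequality, $O(n^C\varepsilon^{-2})$ rounds estimate it within a factor $1\pm\varepsilon$ with probability at least $7/8$. Stop the computation at eight times the bound on its expected running time. This gives a worst-case polynomial bound and success probability at least $3/4$.

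Cardinality constraints are imposed by multiplying the symmetric weight by their indicator. ∎

## 6. Complexity Discussion

The table shows how the exponent of $n$ depends on the counting parameter $k$ for a sentence with one counting quantifier.

| Algorithm | Task | Exponent in the stated bound |
|---|---|---|
| Tóth and Kuželka [20] | exact counting | quadratic in $k$ |
| Sun et al. [19] | exact counting | linear in $k$ |
| Wang et al. [23] | exact sampling | linear in $k$ for the number of counter calls |
| Zou et al. [24] | exact sampling | linear in $k$ for preprocessing |
| This paper | exact sampling, approximate counting | independent of $k$ |

Our exponent still depends on the rest of the sentence, including its coefficients and moduli. It is large, and we make no claim of practical speed. For small fixed parameters, the sampler of [24] is the better choice.

Our bound holds in expectation, while [23, 24] give worst-case bounds when exact random draws are primitive operations. With fair bits, a worst-case bound is impossible even for a sentence with three equally likely models.

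The parameters must be shared by the elements. If each element could have its own parameter values, one fixed sentence would express the reconstruction of a three-colored grid from its row and column color counts. That problem is NP-hard [4].

## 7. Related Work

The closest work is that of Wang, Pu, Wang and Kuželka [23], from which we take the problem and the idea of handling one element at a time. Zou et al. [24] replace its repeated counter calls by one preprocessing pass, after which each sample takes $O(n^2)$ arithmetic operations. Sun et al. [19] extend lifted counting to modulo counting quantifiers. These algorithms record how many elements have each possible remaining demand, which puts the counting parameters in the exponent. Both samplers derive their probabilities from exact counts, in the tradition of Jerrum, Valiant and Vazirani [10]. Presburger and percentage quantifiers have been studied for satisfiability, for example by Bednarczyk et al. [2].

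For a single undirected graph, Jerrum and Sinclair [9] gave an almost uniform sampler for regular graphs of every degree. A recent preprint [16] gives an exact expected polynomial-time sampler for every graphical degree sequence. These results do not cover several interacting relations, as in (1). The weight $g_U$ is modeled on the enumeration formula of McKay and Wormald [14] and on the multicolor version conjectured, and proved in several ranges, by Hasheminezhad and McKay [8]. We do not assume these formulas. Ordentlich and Roth [17] earlier used permanents to count regular binary matrices row by row.

Several other tools have established origins.

- Setting aside "kings" is standard in two-variable logic [6].
- Exchanges generalize the row trades of Verhelst [22] and Strona et al. [18].
- The cone decomposition in Lemma 3 is the proximity technique of Cook et al. [3].
- Permanents of nearly constant matrices were studied by McCullagh [13] and by Han and Niles-Weed [7]. The latter use Gaussian representations and bounds on centered symmetric polynomials, as we do in Appendix A.
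- The forward and backward procedures resemble Neal's tempered transitions [15].
- Step 3 of Algorithm 1 plays the role of a Bernoulli factory [11]. Its rare exhaustive correction follows the approach of Göbel et al. [5].

## 8. Conclusion and Future Work

We have shown that exact lifted sampling for two-variable logic survives unbounded counting parameters and linear comparisons between counts. Three questions remain. We do not know whether the corresponding exact counts can be computed in polynomial time. Our proof does not allow coefficients or moduli in the input, because Lemma 3 needs a fixed constraint matrix. Finally, a practical version would require a much cheaper treatment of kings and of the last open elements.

## Appendix A. One Recursion Step

### A.1 Permanent Estimates

Let $J$ be a set of size $\nu\ge1$. For at most $q$ indices $c$, let $f_c:J\to\mathbb R_{\ge0}$ have mean $1$ under the uniform distribution, and let the integers $r_c\ge0$ sum to $\nu$. Let $\tau$ be a uniform assignment of indices to $J$ that uses each $c$ exactly $r_c$ times. Define
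$$R=\mathbb E\prod_{w\in J}f_{\tau(w)}(w),\qquad m_w=\sum_c\frac{r_c}\nu f_c(w),\qquad\theta_c=\frac{r_c}\nu\operatorname{Var}f_c,\qquad\theta=\sum_c\theta_c,$$
and put $\theta_0=(32e^2q)^{-2}$.

**Lemma 10.**

1. *$R\ge1-\theta/\theta_0-4\sum_w(m_w-1)^2$.*
2. *If $\theta\le\theta_0$, then $R\le1+\theta/\theta_0$.*
3. *If a set $\mathcal B$ of indices satisfies $\sum_{c\notin\mathcal B}\theta_c\le\theta_0$, then $R\le2\exp(2\sum_{c\in\mathcal B}r_c)$.*
4. *$R\le(\nu+1)^q$.*

*Proof.* The $m_w$ have mean $1$, so $\prod_wm_w\le1$. We first show that
$$\Big|R-\prod_wm_w\Big|\le\theta/\theta_0\qquad\text{if }\theta\le\theta_0.\tag{9}$$

For $m\ge0$ and $\zeta\in\mathbb C$,
$$\log|m+\zeta|\le m-1+\operatorname{Re}\zeta+8|\zeta|^2.$$
To check this, put $u=m+\zeta$. If $|u|\le1/4$, then $\log|u|+1-\operatorname{Re}u<0$. Otherwise this expression is at most
$$|u|-\operatorname{Re}u=\frac{\big|u-|u|\big|^2}{2|u|}\le8|\zeta|^2,$$
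because $\big|u-|u|\big|\le2|\zeta|$.

Hence $\big|\prod_w(m_w+zy_w)\big|\le e^{8|z|^2\|y\|^2}$ for every complex vector $y$ with sum zero. Cauchy's estimate on the circle $|z|^2=s/(8\|y\|^2)$ gives, for $s\ge1$,
$$\Big|[z^s]\prod_w(m_w+zy_w)\Big|\le\big(16e\|y\|^2/s\big)^{s/2}.\tag{10}$$
The same holds with every $m_w$ replaced by $1$.

Let $A$ be the $\nu\times\nu$ matrix with $r_c$ copies of column $f_c$, so that $R=\operatorname{per}(A)/\nu!$. Write $A_{wj}=m_w+E_{wj}$. The matrix $E$ has zero row and column sums and rank $d\le q$. Also $\|E\|_F^2\le\sum_{w,j}(A_{wj}-1)^2=\nu^2\theta$. If $E=0$, then (9) is immediate. Otherwise write $E=XY^{\mathsf T}$, where the columns of $Y$ are an orthonormal basis of the row space and $X=EY$. All columns of $X$ and $Y$ sum to zero, and $\|X\|\le\nu\sqrt\theta$.

Expanding the permanent gives $R=\sum_{s=0}^\nu R_s$, where
$$R_s=\frac{(\nu-s)!}{\nu!}\sum_{|I|=|I'|=s}\operatorname{per}(E_{I,I'})\prod_{w\notin I}m_w.$$
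Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^d$. Wick's formula states that $\operatorname{per}(E_{I,I'})=\mathbb E\big[\prod_{w\in I}(X\xi)_w\prod_{j\in I'}\overline{(Y\xi)_j}\big]$. Thus
$$R_s=\frac{(\nu-s)!}{\nu!}\,\mathbb E\Big[\Big([z^s]\prod_w\big(m_w+z(X\xi)_w\big)\Big)\overline{\Big([z^s]\prod_j\big(1+z(Y\xi)_j\big)\Big)}\Big].$$
We have $R_0=\prod_wm_w$ and $R_1=0$. For $s\ge2$, use (10), the bound $\nu!/(\nu-s)!\ge(\nu/e)^s$, and
$$\mathbb E\|\xi\|^{2s}=d(d+1)\cdots(d+s-1)\le(qs)^s.$$
These give $|R_s|\le(16e^2q\sqrt\theta)^s$. Summing the geometric series proves (9), and hence (2).

Part (1) is trivial if $\theta>\theta_0$ or $\sum_w(m_w-1)^2>1/4$. Otherwise $|m_w-1|\le1/2$, so $\log m_w\ge(m_w-1)-(m_w-1)^2$. Then $\prod_wm_w\ge1-\sum_w(m_w-1)^2$, and (9) applies.

For (3), put $s=\sum_{c\in\mathcal B}r_c$ and $I=\tau^{-1}(\mathcal B)$. Bounding a sum over injections by the sum over all maps gives
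$$\mathbb E\prod_{w\in I}f_{\tau(w)}(w)\le\nu^s(\nu-s)!/\nu!\le e^s.$$
If $s=\nu$ we are done. Otherwise condition on $I$ and $\tau|_I$, and put $\nu'=\nu-s$. For $c\notin\mathcal B$, the function $(\nu'/\nu)f_c$ on $J\setminus I$ has mean at most $1$ and variance at most $(\nu'/\nu)\operatorname{Var}f_c$. Add a nonnegative constant to make its mean $1$. The resulting instance has $\theta\le\theta_0$. By (2), the conditional expectation of the remaining product is at most $2(\nu/\nu')^{\nu'}\le2e^s$.

For (4), expanding $\prod_wm_w\le1$ shows that $R\binom\nu{\mathbf r}\prod_c(r_c/\nu)^{r_c}\le1$. The factor after $R$ is the probability of a mode of a multinomial distribution with at most $(\nu+1)^q$ outcomes. ∎

### A.2 Proof of Lemma 5

If $r_c>2S_c/t$, then $\delta_c>r_c/2$ and $r_c\ge1$. So in all cases
$$r_c/S_c\le2/t+4\phi.\tag{11}$$
In part (1) we may assume $\phi\le1/16$, since $\rho\ge0$. Under this assumption, every color with $S_c>0$ has $|\delta_c|/S_c\le1/4$ and $r_c<S_c/2$.

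**Factorization.** Fix a cell $b$, and consider the colors $c$ from $a$ to $b$ with $S_c>0$. Let $\iota=1$ if $a=b$ and $\iota=0$ otherwise. Terms multiplied by $\iota$ are absent when $a\ne b$. Put $J=U'_b$, $\nu=|J|$, $\ell=t-\iota$, and
$$Y_c=\sum_{w\in J}x_{w\bar c}=S_c-\iota r_{\bar c},\qquad S'_c=Y_c-r_c.$$
On $X'$, the number $S'_c$ is the total of color $c$ inside $U'$. In part (1), $Y_c\ge S_c/2$ and $S_c'>0$. In part (2), $S'_c\ge0$, so $Y_c=0$ implies $r_c=0$.

Let $R_b$ be the quantity of Lemma 10 for the functions $f_c(w)=\nu x_{w\bar c}/Y_c$, omitting colors with $Y_c=0$. Put
$$N'=(\ell-1)\nu,\qquad p_c=\frac{S_c}{t\nu},\qquad p'_c=\frac{S'_c}{N'},\qquad\eta_c=\iota\,\frac{t\,\delta_{\bar c}}{(t-1)S_c}.$$
By (5), cell $b$ contributes the factor $R_b\prod_c(Y_c/(\nu\ell))^{r_c}$ to $|X'|/|X|$. Here $Y_c/(\nu\ell)=p_c(1-\eta_c)$. The arcs between cells $a$ and $b$ contribute
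$$\exp\Big(\frac{N'\,\mathrm{KL}(p'\|p)}{1+\iota}\Big)\prod_cp_c^{-r_c}$$
to $g_{U'}/g_U$, where $\mathrm{KL}$ is relative entropy. Therefore
$$\rho=\prod_bR_bG_b,\qquad G_b=\exp\Big(\frac{N'\,\mathrm{KL}(p'\|p)}{1+\iota}\Big)\prod_c(1-\eta_c)^{r_c}.$$

**The factor $G_b$.** We have $S'_c-N'p_c=-\delta_c-\iota\delta_{\bar c}$ and $N'p_c\ge S_c/2$. Relative entropy is at most the $\chi^2$-divergence, so the exponent in $G_b$ lies in $[0,4\phi]$.

When $a=b$, the identity $\sum_c\delta_c=0$ gives
$$\Big|\sum_cr_c\eta_c\Big|=\frac t{t-1}\Big|\sum_c\frac{\delta_c\delta_{\bar c}}{S_c}\Big|\le2\phi.$$
Thus $G_b\le e^{6\phi}$. In part (1) we also have $|\eta_c|\le1/2$ and $\sum_cr_c\eta_c^2\le4\phi$. The inequality $\log(1-\eta)\ge-\eta-\eta^2$ then gives $G_b\ge e^{-6\phi}$.

**The factor $R_b$ in part (1).** Define
$$\Psi_c=\frac1{Y_c}\sum_{w\in J}\Big(x_{w\bar c}-\frac{Y_c}\nu\Big)^2,\qquad\text{so that}\qquad\theta_c=\frac{r_c\Psi_c}{Y_c}.$$
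We have $\Psi_c\le Q_{\bar c}/Y_c\le2\Phi_U$. By (11), $\theta\le C\Phi_U(\phi+1/t)$.

Since $\sum_cx_{w\bar c}=\ell$ for every $w\in J$,
$$m_w-1=\sum_c\frac{r_c-Y_c/\ell}\nu\,(f_c(w)-1),\qquad r_c-\frac{Y_c}\ell=\delta_c+\frac{\iota\,\delta_{\bar c}}{t-1}.$$
By Cauchy–Schwarz,
$$\sum_w(m_w-1)^2\le q\sum_c\Big(r_c-\frac{Y_c}\ell\Big)^2\frac{\Psi_c}{Y_c}\le C\Phi_U\phi.$$
Lemma 10(1) gives $R_b\ge1-C\Phi_U(\phi+1/t)$. Nonnegative numbers that are at least $1-\epsilon_i$, with $\epsilon_i\ge0$, have product at least $1-\sum_i\epsilon_i$. This proves part (1).

**The factor $R_b$ in part (2).** Put $\Lambda=2+2\Phi_{U'}$ and $s_c=S_c-S'_c\ge r_c$. For $w\in J$, the count $x_{w\bar c}$ is the corresponding count inside $U'$ plus the indicator of $\sigma(v,w)=c$. Hence $Y_c\Psi_c\le2S'_c\Phi_{U'}+2r_c$, and so $\Psi_c\le\Lambda$. Also $r_c/Y_c=r_c/(S'_c+r_c)\le s_c/S_c$. By (11),
$$\theta_c\le\Lambda s_c/S_c\le C\Lambda(\phi+1/t).$$
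Let $\mathcal B=\{c:\theta_c>\theta_0/q\}$. There are three cases.

- If $\mathcal B$ is empty, Lemma 10(2) gives $\log R_b\le C\Lambda(\phi+1/t)$.
- If $\Lambda>\theta_0t/(4q)$, Lemma 10(4) gives $\log R_b\le C\Lambda^2t^{-2}\log n$.
- Otherwise each $c\in\mathcal B$ has $r_c\ge1$ and $s_c/S_c>\theta_0/(q\Lambda)\ge4/t$. Since $s_c\le2S_c/t+|\delta_c|+\iota|\delta_{\bar c}|$, one of the last two terms is at least $s_c/4$. Thus $\phi\ge s_c^2/(16S_c)$, and $r_c\le s_c\le16q\Lambda\phi/\theta_0$. Lemma 10(3) gives $\log R_b\le3\sum_{c\in\mathcal B}r_c\le C\Lambda\phi$.

Adding $\log G_b\le6\phi$ and summing over $b$ proves part (2). ∎

## Appendix B. The Last Open Elements

We prove Lemma 7. A *pattern* $\xi$ is a coloring of the arcs inside $L$. Let $\Omega(\xi)$ be the set of members of $\Omega_L$ with pattern $\xi$.

**Lemma 11.** *The following holds if $M$ is sufficiently large. Suppose $\Omega(\xi)\ne\emptyset$. Let $c$ be a color from $a$ to $b$ with $T_c>0$, and let $e$ maximize $T_e$ among the colors from $a$ to $b$. Let $u\in L_a$ and $v\in L_b$, possibly equal. Then at least a fraction $1/(200q^2)$ of the colorings in $\Omega(\xi)$ have distinct $\alpha,\beta\in V\setminus L$ with*
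$$\sigma(\alpha,\beta)=c,\qquad\sigma(u,\beta)=\sigma(\alpha,v)=e.\tag{12}$$

*Proof.* Let $s$ be a constant, chosen below before $M$. Here $o(1)$ refers to $M\to\infty$ with $\Gamma,t_0,s$ fixed, uniformly in everything else. Constants $C$ may depend on $t_0$, but not on $s$ or $M$. The counts $x_{wc}$ and $Q_c$ refer to $U=V$.

Draw $\sigma$ uniformly from $\Omega(\xi)$. Then draw $s$ independent uniform arcs $(\alpha_i,\beta_i)$ of color $c$ inside $V$.

**The endpoints are distinct.** The law of $\sigma$ is invariant under exchanges with the slots in $L$ frozen. Averaging (4) over pairs gives $\mathbb EQ_c\le CT_c$. Hence
$$\mathbb E\sum_{w\in V_a}(x_{wc}/T_c)^2\le C/T_c+1/n_a=o(1),$$
and likewise for $\bar c$. Given $\sigma$, we have $\Pr[\alpha_i=w]=x_{wc}/T_c$ and $\Pr[\beta_i=w]\le(x_{w\bar c}+|L|)/T_c$. The largest of these probabilities therefore has expectation $o(1)$. With probability $1-o(1)$, the $2s$ endpoints are distinct and lie outside $L$.

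Condition on any such sequence of arcs, and let $L^+$ consist of $L$ and the endpoints. Since $T_c$ is fixed, $\sigma$ is now uniform among the members of $\Omega(\xi)$ in which these arcs have color $c$. This law is invariant under two kinds of exchanges:

- those of any two commoners of a cell, with the slots in $L^+$ frozen;
- those of two commoners of a cell that are not endpoints, with only the slots in $L$ frozen.

**The endpoints have many arcs of the frequent color.** Apply (4) to exchanges of the first kind between $\alpha_i$ and the other elements of $V_a$. Averaging gives
$$\mathbb E|x_{\alpha_ie}-T_e/n_a|\le C_s\sqrt{n_b}.$$
Since $T_e/n_a\ge(n_b-1)/q$, we have $x_{\alpha_ie}\ge n_b/(2q)$ for all $i$ with probability $1-o(1)$. Similarly, $x_{\beta_i\bar e}\ge n_a/(2q)$ for all $i$ with probability $1-o(1)$.

Let $N(u',v')$ be the number of indices $i$ with $\sigma(u',\beta_i)=\sigma(\alpha_i,v')=e$. The average of $\mathbb EN(u',v')$ over distinct $u'\in V_a\setminus L^+$ and $v'\in V_b\setminus L^+$ is at least $(1-o(1))s/(4q^2)$. For large $M$ we can therefore fix such a pair with $\mathbb EN(u',v')\ge s/(5q^2)$.

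**Transfer to $u$ and $v$.** We claim that
$$\mathbb EN(u',v)\ge\tfrac14\mathbb EN(u',v')-C\sqrt s,\qquad\mathbb EN(u,v)\ge\tfrac14\mathbb EN(u',v)-C\sqrt s.\tag{13}$$
Use an exchange of the second kind, of $v,v'$ for the first inequality and of $u,u'$ for the second. Fix the coloring before the exchange, and consider the indices counted on the right-hand side.

For the first inequality, such an index is counted on the left after the exchange if the entries of slot $\alpha_i$ are swapped and those of slot $\beta_i$ are unchanged. For the second, it suffices that the entries of $\beta_i$ are swapped and those of $\alpha_i$ are unchanged. This also covers $u=v$. Equal entries count as both swapped and unchanged.

Sort these indices into at most $q^4$ classes by the ordered entries of their two slots. Label each of their slots by its class and by whether it is an $\alpha$ or a $\beta$. Give all other slots one further label. In a class of size $m$, each of the two sets of slots either has equal entries or is a group of Lemma 3. Let $z,z'$ be their imbalances after the exchange, taken as $0$ for equal entries. Given all imbalances, the expected number of indices in the class with both required outcomes is at least
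$$m\Big(\frac12-\frac{|z|}{2m}\Big)\Big(\frac12-\frac{|z'|}{2m}\Big)\ge\frac{m-|z|-|z'|}4.$$
At most $|L|+1$ slots are frozen, so Lemma 3 gives $\mathbb E|z|,\mathbb E|z'|\le C\sqrt s$. Summing over classes and using invariance proves (13).

Thus $\mathbb EN(u,v)\ge s/(80q^2)-C\sqrt s$. Choose $s$ so that this is at least $s/(100q^2)$. Since $N(u,v)\le s$, it is positive with conditional probability at least $1/(100q^2)$. Finally, choose $M$ large enough for the estimates above and for the conditioning event to have probability at least $1/2$. ∎

*Proof of Lemma 7.* Suppose $\Omega(\xi)\ne\emptyset$, and $\xi$ has two distinct arcs, one leaving $u$ with color $c$ and one leaving $v$ with color $\bar c$. Let $e$ be as in Lemma 11. A *move* recolors these arcs $e$ and $\bar e$, giving a pattern $\xi'$.

For a coloring satisfying (12), perform the move, give $(\alpha,\beta)$ color $e$, and give $(u,\beta)$ and $(\alpha,v)$ color $c$. Recolor the three opposite arcs consistently. Every degree vector and every color total is unchanged, so the result lies in $\Omega(\xi')$. The original coloring can be recovered from the result and $(\alpha,\beta)$. Hence
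$$|\Omega(\xi)|\le200q^2n^2\,|\Omega(\xi')|.\tag{14}$$

We now reach a consistent pattern by boundedly many moves. For each unordered pair of cells, fix an order $(a,b)$ and a color $e$ as above. In the pattern, $c$ and $\bar c$ occur equally often, and a self-reverse color occurs an even number of times. So moves can eliminate all colors between $a$ and $b$ other than $e$ and $\bar e$. If $a\ne b$ or $e=\bar e$, these pairs are then consistent.

If $a=b$ and $e\ne\bar e$, fix a tournament on $L_a$. Its number of arcs equals the number of $e$-arcs in the pattern. While some $u$ has fewer outgoing $e$-arcs than its outdegree in the tournament, some $v$ has more. A move with $c=\bar e$ reduces both discrepancies. When none remains, rearrange each row inside $L_a$ to match the tournament. This rearrangement does not change $|\Omega(\xi)|$.

At most $2|L|^2$ moves are used, and the final set of colorings is contained in $\Omega_\emptyset$. By (14), $|\Omega(\xi)|\le n^C|\Omega_\emptyset|$. There are boundedly many patterns. ∎

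## Appendix C. Random Subsets

*Proof of Lemma 8.* Equivalently, keep $\omega$ fixed and choose the sets $U_a\subseteq V_a$ independently and uniformly with their given sizes. Write $\Phi=\Phi_V(\omega)$. Fix a color $c$ from $a$ to $b$ with $T_c>0$, and let $p$ be its frequency among the arcs from $V_a$ to $V_b$. Let $S,Q$ be the values of $S_c,Q_c$ on $U$, and put $\mu=\mathbb ES$.

Let $\nu$ and $\nu_0$ be the numbers of arcs from an element of $U_a$ into $U_b$ and into $V_b$. Given $u\in U_a$, the count $x_{uc}$ is hypergeometric. If $u$ has $d_u$ arcs of color $c$ into $V_b$, then
$$\mathbb E(x_{uc}-\nu p)^2\le\frac{\nu d_u}{\nu_0}+\frac{\nu^2}{\nu_0^2}(d_u-\nu_0p)^2.$$
The average of the right-hand side over $u\in V_a$ is at most $\nu p(1+\Phi)$. Hence $\mathbb EQ\le\mu(1+\Phi)$.

For an unordered pair $f$ joining $V_a$ to $V_b$, let $y_f$ be the sum of $\mathbf 1[\text{the color is }c]-p$ over its one or two arcs from $V_a$ to $V_b$. Then $\sum_fy_f=0$ and $S-\mu=\sum_fy_f\mathbf 1[f\subseteq U]$.

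Let $P_1$ be the probability that $U$ contains a given pair. Let $P_w$ be the probability that it contains two given pairs meeting exactly in $w$, and $P_0$ the probability that it contains two given disjoint pairs. Then $P_0\le P_w\le P_1=\mu/T_c$. Subtracting $P_0(\sum_fy_f)^2=0$ from the expansion of the variance gives
$$
\begin{aligned}
\operatorname{Var}S&=(P_1-P_0)\sum_fy_f^2+\sum_w(P_w-P_0)\Big[\Big(\sum_{f\ni w}y_f\Big)^2-\sum_{f\ni w}y_f^2\Big]\\
&\le P_1\Big[\sum_fy_f^2+\sum_w\Big(\sum_{f\ni w}y_f\Big)^2\Big].
\end{aligned}
$$
The first sum is at most $2T_c$. By consistency, $\sum_{f\ni w}y_f$ is the deviation from the mean of the $c$-degree or the $\bar c$-degree of $w$ in $V$, or the sum of both deviations when $a=b$. So the second sum is at most $4T_c\Phi$, and $\operatorname{Var}S\le\mu(2+4\Phi)$.

If $S\ge\mu/2$, then $Q/S\le2Q/\mu$. Otherwise $Q/S\le S\le\mu/2\le2(S-\mu)^2/\mu$. Therefore $\mathbb E(Q/S)\le10(1+\Phi)$. Summing over colors completes the proof. ∎
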